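# Ancestral Treewidth and the Limits of Statistical Distance Estimation for Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the statistical distance between two Bayes nets on a common DAG is known to reduce to approximate inference on that DAG. We show that it is equivalent to a special case, approximate inference with *one* observed node. Unless NP = RP, inference with two observed nodes has no reduction to distance estimation on the same DAG.

We then give a lower bound for every DAG. Let $w$ be the largest treewidth of the moralized ancestors of one node. Under the non-uniform Exponential Time Hypothesis, distance estimation over $\ell\ge5$ symbols requires circuits of size $\ell^{w/\mathrm{polylog}\,w}$, while time $\ell^{O(w)}$ suffices, both up to polynomial factors. The same bounds hold for two mixtures with a fixed total of $k$ components, with the ancestors of $k-1$ nodes in place of one. An example shows that the lower bound fails for binary alphabets.

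## 1 Introduction

Comparing two probabilistic models and computing a probability within one model are two basic tasks in machine learning. The recent paper *Approximate Inference Suffices for Statistical Distance Estimation*, cited here as [AIS], asks whether their approximate versions reduce to each other. It gives one direction for Bayes nets, by a reduction that preserves the underlying directed acyclic graph (DAG). We study the other direction, and ask on which DAGs any method can estimate the distance efficiently.

**Statistical Distance.** Distributions $P,Q$ on a finite set have statistical (total variation) distance

$$d_{\mathrm{TV}}(P,Q):=\tfrac12\|P-Q\|_1 .$$

Multiplicative approximation is NP-hard for Bayes nets (Bhattacharyya et al., 2023). There is an FPRAS for product distributions (Feng et al., 2023), and for Bayes nets over a fixed alphabet on a common DAG of logarithmic treewidth (Bhattacharyya et al., 2024). Feng et al. (2026) handle mixtures of a constant number of product distributions. Bhattacharyya et al. (2026) allow any number of components, and also treat structured probabilistic circuits.

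**Probabilistic Inference.** Inference is NP-hard both exactly and approximately (Cooper, 1990; Dagum & Luby, 1993). Chandrasekaran et al. (2008) and Kwisthout et al. (2010) prove conditional lower bounds in terms of the treewidth of the whole graph, as does Marx (2010) for constraint satisfaction. We will see that distance estimation is governed by a different parameter.

**The Missing Direction and Our Contribution.** Fix a DAG $G$ on $n$ nodes and an alphabet $[\ell]$ with $\ell\ge2$. Let $N$ be the number of table entries of a Bayes net on $(G,\ell)$. We consider two families of multiplicative approximation problems.

- $\mathrm{Inf}_r(G,\ell)$: given a net on $(G,\ell)$, a set $S$ of at most $r$ nodes and $e\in[\ell]^S$, approximate $\Pr[X_S=e]$.
- $\mathrm{TV}_k(G,\ell)$: given two mixtures of nets on $(G,\ell)$, with at most $k$ components in total, approximate their statistical distance.

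The problem of [AIS] is $\mathrm{TV}_2$. Its reduction uses $\ell^2$ symbols and queries that constrain up to $n$ nodes. One observed node over the original alphabet is enough, and with this restriction the converse holds too.

**Theorem 1.** *For every $G$ and $\ell\ge2$, the problems $\mathrm{TV}_2(G,\ell)$ and $\mathrm{Inf}_1(G,\ell)$ are equivalent in the following sense.*

1. *An instance of $\mathrm{Inf}_1(G,\ell)$ can be converted in polynomial time into an instance of $\mathrm{TV}_2(G,\ell)$ with the same value.*
2. *$\mathrm{TV}_2(G,\ell)$ has an FPRAS given an oracle for $(1+\frac1{2n})$-approximation of $\mathrm{Inf}_1(G,\ell)$.*

Let $\mathrm{An}(S)$ consist of $S$ and all its ancestors, and let $M(A)$ be the moral graph of $G[A]$. Define the *$r$-ancestral treewidth* by

$$w_r(G):=\max_{|S|\le r}\ \mathrm{tw}\big(M(\mathrm{An}(S))\big).$$

Our lower bound applies to each DAG individually. It assumes the non-uniform Exponential Time Hypothesis (ETH), stated in Section 2.

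**Theorem 2.** *Assume non-uniform ETH. There is a constant $C$ such that the following holds for all $k\ge2$, all $\ell\ge5$ and all DAGs $G$ with $w:=w_{k-1}(G)\ge C$. Every randomized circuit that 2-approximates $\mathrm{TV}_k(G,\ell)$ with probability $2/3$, on all instances of at most $N^C$ bits, has size at least*

$$\ell^{\,w/\log^C w}\big/N^C .$$

The exponent is optimal up to the polylogarithmic factor for each fixed $k$.

**Theorem 3.** *For all $G$, $\ell\ge2$ and $k\ge2$, a randomized algorithm $(1+\varepsilon)$-approximates $\mathrm{TV}_k(G,\ell)$ with probability $1-\delta$. Its running time is $(n\ell^{\,w_{k-1}(G)+1})^{O(k)}$ times a polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

**Corollary 4.** *Assume non-uniform ETH. Fix $k\ge2$ and a class $\mathcal G$ of DAGs.*

1. *Suppose $\mathcal G$ has bounded in-degree and $\ell$ is part of the input. Then $\mathrm{TV}_k$ has an FPRAS on $\mathcal G$ if and only if $w_{k-1}$ is bounded on $\mathcal G$.*
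2. *Suppose $\ell\ge5$ is fixed. Then $\mathrm{TV}_k$ has an FPRAS on $\mathcal G$ if $w_{k-1}=O(\log N)$, and only if $w_{k-1}\le\log N\cdot(\log\log N)^{O(1)}$.*

This limits what can be gained by replacing exact inference with approximate inference. In the setting of part 1, whenever $\mathrm{TV}_2$ has an FPRAS, the queries of Theorem 1 can already be answered *exactly* in polynomial time. Further tractable classes of bounded in-degree must restrict the tables or the alphabet.

**Settings Where Distance Estimation Is Easy but Approximate Inference Is Hard.** Ancestral treewidth can be far smaller than treewidth. For example, each $w_r$ is bounded on DAGs of bounded depth and in-degree. The next theorem shows that every additional component can change the complexity, and that binary alphabets are exceptional.

**Theorem 5.** *There are explicit classes $\mathcal G_0,\mathcal G_1,\dots$ of DAGs of in-degree at most three with the following properties.*

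1. *For $r\ge1$, $\mathrm{TV}_{r+1}$ has an FPRAS on $\mathcal G_r$, with $\ell$ part of the input. Both $\mathrm{Inf}_{r+1}$ and $\mathrm{TV}_{r+2}$ are NP-hard to 2-approximate on $\mathcal G_r$ for $\ell=3$.*
2. *On $\mathcal G_0$ we have $w_1\ge\sqrt{n/2}$. On this class, $\mathrm{TV}_2$ has an FPRAS for $\ell=2$ and is NP-hard to 2-approximate for $\ell=3$.*

Taking $r=1$ answers the structure-preserving form of the question in [AIS]. Unless NP = RP, no randomized polynomial-time algorithm performs approximate inference using distance queries between pairs of nets on the same DAG. This holds even for two observations, and even if the queries enlarge the alphabet.

Part 2 shows that Theorem 2 cannot extend to $\ell=2$. We do not determine whether it extends to $\ell\in\{3,4\}$.

### 1.1 Paper Organization

Section 2 collects definitions and known results. Section 3 proves Theorem 1(1) and Theorem 2. Section 4 proves Theorem 1(2), Theorem 3 and Corollary 4. Section 5 proves Theorem 5.

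## 2 Preliminaries

Logarithms are to base two, input numbers are rational, and $0<\varepsilon\le1$. As usual, we treat sampling from an explicit rational distribution as exact; the error of doing so with fair coins can be absorbed into $\delta$.

**Definition 6** (FPRAS). A *$c$-approximation* of $z\ge0$ is a number in $[z/c,cz]$. An *FPRAS* returns a $(1+\varepsilon)$-approximation with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.

**Hypothesis 7** (Non-uniform ETH). For some $\gamma>0$ and all sufficiently large $m$, deciding satisfiability of 3-CNF formulas with $m$ clauses requires circuits of size $2^{\gamma m}$.

**Lemma 8** (Chernoff bounds). *Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[|Y-\mu|>\eta\mu]\le2e^{-\eta^2\mu/3}$ for $0<\eta\le1$, and $\Pr[Y\ge a]\le2^{-a}$ for $a\ge6\mu$.*

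### 2.1 Bayes Nets

Let $V$ be the node set of $G$ and $\Pi(v)$ the set of parents of $v$. The *family* of $v$ is $\{v\}\cup\Pi(v)$.

**Definition 9** (Bayes nets). A net $P$ on $(G,\ell)$ lists a conditional distribution $P_v(x_v\mid x_{\Pi(v)})$ on $[\ell]$ for each node $v$. We abbreviate this entry to $P_v(x)$. The net defines the distribution $P(x)=\prod_vP_v(x)$.

Thus $N=\sum_v\ell^{|\Pi(v)|+1}$. For a function $F$ on $[\ell]^V$, write $F[U]$ for the result of summing out the coordinates outside $U$.

A set $A$ is *ancestral* if $A=\mathrm{An}(A)$. Its moral graph $M(A)$ is obtained by making the family of each $v\in A$ an undirected clique. We use three standard facts about an ancestral set $A$ (Koller & Friedman, 2009).

- $P[A]=\prod_{v\in A}P_v$. This is barren node removal (Shachter, 1986).
- Separation in $M(A)$ implies conditional independence under $P[A]$.
- Given a tree decomposition of $M(A)$ of width $w$, the table $P[D]$ for any $D\subseteq A$ is computable in $\mathrm{poly}(n)\,\ell^{O(w+|D|+1)}$ arithmetic operations.

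For a graph of treewidth at most $w$, a decomposition of width at most $2w+1$ can be found in time $2^{O(w)}\mathrm{poly}(n)$ (Korhonen, 2021).

### 2.2 Prior Work on Graphs of Large Treewidth

**Definition 10** (Models). A *model of congestion $\kappa$* of a graph $H$ in a graph $M$ assigns a nonempty connected set $W_a\subseteq V(M)$ to each $a\in V(H)$. For each edge $aa'$ of $H$, the sets $W_a,W_{a'}$ must intersect or be joined by an edge. Each vertex of $M$ may lie in at most $\kappa$ sets.

Congestion one is the minor relation. Models compose by taking unions, and their congestions multiply.

A graph has *expansion $\alpha$* if every set $S$ containing at most half of its vertices has at least $\alpha|S|$ outgoing edges.

**Lemma 11.** *There is a constant $c_0$ for which the following hold.*

1. (Strong path-of-sets systems; Chekuri & Chuzhoy, 2016.) *Let $h,L\ge3$, and let $M$ have treewidth $w\ge2$ with $w\ge c_0hL^{c_0}\log^{c_0}w$. Then $M$ has disjoint vertex sets $C_1,\dots,C_L$, disjoint paths $\Gamma_1,\dots,\Gamma_h$, and vertices $t_{i,j}\in C_i\cap\Gamma_j$, with this property: any two disjoint equal-sized subsets of $\{t_{i,1},\dots,t_{i,h}\}$ are perfectly matched by vertex-disjoint paths inside $C_i$.*
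2. (Cut-matching game; Khandekar et al., 2009.) *Let $h$ be even. In each round, one player chooses a bisection of $[h]$ and the other a perfect matching across it. The first player has a randomized strategy under which, with high probability, the multigraph formed by the matchings has expansion $\Omega(1)$ after $O(\log^2h)$ rounds.*
3. (Chuzhoy & Nimavat, 2019, Theorem 1.2.) *Let $X$ have $h$ vertices, maximum degree at most $d$ and expansion $\alpha\in(0,1)$. If $|V(H)|+|E(H)|\le\alpha^3h/(c_0d^5\log^2h)$, then $H$ is a minor of $X$. A randomized algorithm finds a model with high probability in time $\mathrm{poly}(h,d/\alpha)$.*

## 3 From Probabilistic Inference to Statistical Distance

The lower bound has three components:

1. **Finite differences:** express the probability of $r$ observations as a distance involving $r+1$ nets.
2. **Encoding:** express an independent set problem as the probability of a few observations.
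3. **Embedding:** fit a large independent set problem into the ancestors of the observed nodes.

None of these steps changes the DAG.

### 3.1 Finite Differences

**Lemma 12.** *Let $R$ be a net on $(G,\ell)$, let $|S|=r\ge1$, and let $e\in[\ell]^S$. In polynomial time one can construct mixtures $P,Q$ of nets on $(G,\ell)$, with $r+1$ components in total, such that*

$$d_{\mathrm{TV}}(P,Q)=\frac{r!}{r^r}\Pr_R[X_S=e].$$

*Proof.* Choose a symbol $\bar e_s\ne e_s$ for each $s\in S$. Let $\hat x$ be $x$ with its coordinates in $S$ overwritten by $e$. For $t=0,\dots,r$, define a net $R^t$ as follows.

- A node $v\notin S$ has table $R_v(\hat x)$.
- A node $s\in S$ outputs $e_s$ with probability $(t/r)R_s(\hat x)$, and outputs $\bar e_s$ otherwise.

If $x_s\in\{e_s,\bar e_s\}$ for all $s\in S$, then $R^t(x)$ is a polynomial in $t$ of degree at most $r$, and its coefficient of $t^r$ is $\pm r^{-r}R(\hat x)$. For all other $x$ we have $R^t(x)=0$. Set

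$$P:=2^{1-r}\sum_{t\text{ even}}\binom rtR^t,\qquad Q:=2^{1-r}\sum_{t\text{ odd}}\binom rtR^t .$$

For a polynomial $p$ of degree at most $r$, the sum $\sum_t(-1)^t\binom rtp(t)$ is $(-1)^rr!$ times its coefficient of $t^r$. Hence

$$|P(x)-Q(x)|=2^{1-r}\,r!\,r^{-r}R(\hat x)$$

for every $x$ of the first kind. Each assignment that agrees with $e$ equals $\hat x$ for exactly $2^r$ such $x$. Summing and halving proves the lemma. $\square$

The case $r=1$ is Theorem 1(1). It is close in spirit to the NP-hardness reduction of Bhattacharyya et al. (2023).

### 3.2 Encoding Independent Sets

Cooper (1990) collects many constraints into one observation by adding conjunction nodes. We cannot add nodes, so we use one extra symbol to carry failures along existing edges.

**Lemma 13.** *Suppose we are given $G$, a nonempty set $S\subseteq V$, and a model of congestion $\kappa$ of a graph $H$ in $M(\mathrm{An}(S))$. Let $\ell\ge2^\kappa+1$. In time polynomial in $N$ and $|V(H)|$, one can construct an instance of $\mathrm{Inf}_{|S|}(G,\ell)$ such that any 2-approximation of its value reveals the independence number of $H$.*

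*Proof.* Put $A=\mathrm{An}(S)$. Discard each node of $S$ that is a proper ancestor of another. This leaves $A$ unchanged, and now no node of $S$ has a child in $A$.

Let $q=|V(H)|$ and $\lambda=2^{q+3}$. For $u\in A$, let $\Lambda(u)=\{a:u\in W_a\}$. Choose a representative $u_a\in W_a$ for each $a$.

Draw independent bits $y_{u,a}$ for $u\in A$ and $a\in\Lambda(u)$. The bit $y_{u_a,a}$ is one with probability $\lambda/(1+\lambda)$, and all other bits are fair. The *test at $u$* examines all pairs $y_{v,a},y_{v',a'}$ with $v,v'$ in the family of $u$, allowing $v=v'$. It requires that they are equal if $a=a'$, and not both one if $aa'\in E(H)$.

Node $u$ outputs $\bot$ if a parent outputs $\bot$ or if its test fails. Otherwise it outputs $(y_{u,a})_{a\in\Lambda(u)}$. This defines a table using at most $2^\kappa+1$ symbols, since a parent that does not output $\bot$ displays its bits. Unused parent symbols are treated as $\bot$. At nodes of $S$, merge all outputs other than $\bot$ into one symbol $\top$. Nodes outside $A$ get uniform tables.

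Every node of $A$ has a directed path to $S$. Therefore all of $S$ outputs $\top$ exactly when all tests pass. Every edge of $M(A)$ lies within a family, and each $W_a$ is connected. So all tests pass exactly when the bits $y_{u,a}$ are constant over each $W_a$ and these constants indicate an independent set $I$. Consequently,

$$\Pr[X_s=\top\text{ for all }s\in S]=\theta\sum_{I\text{ independent}}\lambda^{|I|},\qquad \theta:=(1+\lambda)^{-q}\,2^{-\sum_a(|W_a|-1)}.$$

If the independence number is $\alpha$, the sum lies in $[\lambda^\alpha,2^q\lambda^\alpha]$. A 2-approximation of it lies in $[\lambda^\alpha/2,\lambda^{\alpha+1}/4]$. These intervals are disjoint for different $\alpha$. $\square$

### 3.3 Embedding

The next lemma assembles known techniques, and we include its proof for completeness. The first step follows Chekuri & Chuzhoy (2015) and Hatzel et al. (2020). The second uses the routing scheme of Valiant (1982). Trading congestion for alphabet size is an idea of Marx (2010).

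**Lemma 14.** *There is a constant $c$ with the following property. Let $M$ have treewidth $w\ge c$, let $b\ge1$ be an integer, and let $H$ have maximum degree at most three and at most $bw/\log^cw$ vertices. Then $H$ has a model of congestion $2b$ in $M$. Given polynomial-length advice depending only on $M$, a model can be found with probability at least $0.9$ in time $\mathrm{poly}(|V(M)|,b)$.*

*Proof.* **Step 1: An expander.** Apply Lemma 11(1) with $L=\Theta(\log^2w)$ and an even $h\ge w/\log^{O(1)}w$. Play the cut-matching game on $[h]$, answering the bisection of round $i$ with disjoint paths inside $C_i$. Some outcome of the game, after parallel edges are merged, is a graph $X$ of degree at most $L$ and expansion $\Omega(1/L)$.

Assign to $j\in[h]$ the path $\Gamma_j$, and add each matching path to the set of one of its two ends. A vertex of $M$ lies on at most one $\Gamma_j$ and at most one matching path. This is therefore a model of $X$ of congestion two. The advice consists of $X$ and this model.

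By Lemma 11(3), there is a constant $c_1$ such that we can find a model of congestion two in $M$ for every graph with at most $p:=w/\log^{c_1}w$ vertices and edges in total.

**Step 2: Routing.** If $b\le\log^2w$ and $c$ is large enough, Step 1 applies directly to $H$.

Otherwise, take the largest $z$ with $2^z(1+z/2)\le p$. Step 1 applies to the $z$-dimensional hypercube. Also $z\le\log w$ and $2^z>p/(z+3)$. It suffices to model $H$ in this cube with congestion $b$.

Map the vertices of $H$ to independent uniform points of the cube. For each edge, connect the images of its ends by correcting coordinates from left to right, and assign this path to one end. A fixed point lies on a given path with probability at most $(z+1)2^{-z}$.

Split $E(H)$ greedily into five matchings. The load on a fixed point is at most the total of six sums of independent indicators, one for $V(H)$ and one for each matching. For large $c$, each sum has mean at most

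$$|V(H)|\,(z+1)2^{-z}\le b/36 .$$

By Lemma 8, the probability that some point has load above $b$ is at most $6w2^{-b/6}$. This is negligible because $b>\log^2w$. $\square$

### 3.4 Correctness Analysis

*Proof of Theorem 2.* Choose $S$ with $|S|\le k-1$ and $\mathrm{tw}(M(\mathrm{An}(S)))=w$. Let $b=\lfloor\frac12\log(\ell-1)\rfloor$. Since $\ell\ge5$, we have

$$b\ge1,\qquad 2^{2b}+1\le\ell,\qquad \log\ell\le2b+2\le4b .$$

Satisfiability of a 3-CNF formula with $m$ clauses reduces to independent set in a graph of maximum degree three with $O(m)$ vertices (Garey et al., 1976). Lemma 14 embeds this graph for some $m=\Theta(w\log\ell/\log^cw)$. Lemmas 13 and 12 then produce an instance of $\mathrm{TV}_k(G,\ell)$ whose 2-approximation decides the formula. Given $G$, $S$ and the advice, the reduction takes time $N^{O(1)}$, with an absolute exponent.

Suppose a randomized circuit of size $s$ gives such approximations. Amplify its success probability and that of the reduction, and fix random bits that work for all formulas with $m$ clauses. This gives a satisfiability circuit of size $sN^{O(1)}$. Hypothesis 7 yields $sN^{O(1)}\ge2^{\gamma m}$, which implies the theorem for sufficiently large $C$. $\square$

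## 4 From Statistical Distance to Probabilistic Inference

Both algorithms write $F:=P-Q$ as a sum of simple terms, none much larger than $F$. They then use importance sampling, as do Feng et al. (2023), Bhattacharyya et al. (2024) and [AIS].

**Lemma 15.** *Let $F=\sum_\sigma T_\sigma$, where each term can be evaluated and satisfies $\|T_\sigma\|_1\le\rho\|F\|_1$. Suppose we can identify the nonzero terms. For each of them, suppose we can draw $x\sim\pi_\sigma$, together with the value $\pi_\sigma(x)$, where*

$$\pi_\sigma\ge|T_\sigma|/(3\|T_\sigma\|_1).$$

*Then $O(\rho\,\varepsilon^{-2}\log(2/\delta))$ draws per term give a $(1+\varepsilon)$-approximation of $\|F\|_1$ with probability $1-\delta$.*

*Proof.* If $F=0$, all terms vanish and we return zero. Otherwise let $g=\sum_\sigma|T_\sigma|\ge|F|$. For $x\sim\pi_\sigma$, put

$$Y_\sigma:=\frac{|F(x)|}{g(x)}\cdot\frac{|T_\sigma(x)|}{\pi_\sigma(x)},$$

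with $Y_\sigma=0$ if $g(x)=0$. Then $0\le Y_\sigma\le3\rho\|F\|_1$ and $\sum_\sigma\mathbf E Y_\sigma=\|F\|_1$. Add $m$ independent copies of every $Y_\sigma$ and divide by $m$. By Lemma 8, the relative error exceeds $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2m/(36\rho))$. $\square$

### 4.1 Two Nets and One Observation

*Proof of Theorem 1(2).* Number the nodes in topological order. Telescoping gives $F=\sum_iT_i$, where

$$T_i:=\Big(\prod_{t<i}P_t\Big)(P_i-Q_i)\Big(\prod_{t>i}Q_t\Big).$$

The product of the first two factors is $F[\{1,\dots,i\}]-Q_i\,F[\{1,\dots,i-1\}]$. Hence $\|T_i\|_1\le2\|F\|_1$.

Fix $i$. We build $\pi_i$ by the counting-to-sampling method of Jerrum et al. (1986). Define

$$\tau(x_{\Pi(i)}):=\tfrac12\sum_{x_i}|P_i(x)-Q_i(x)|\in[0,1].$$

For a prefix $y$ of length $t<i$, modify $P$ in two ways. Force the first $t$ nodes to equal $y$, and let node $i$ output 1 with probability $\tau$ and 2 otherwise. Let $\varphi(y)$ be the probability of $X_i=1$ in this net. It is the value of an instance of $\mathrm{Inf}_1(G,\ell)$, so the oracle gives an estimate $\widetilde\varphi(y)$.

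We have $\varphi(\emptyset)=\|T_i\|_1/2$, so the oracle detects whether $T_i=0$. If $T_i\ne0$, sample as follows.

- For $t=1,\dots,i-1$, choose $x_t$ with probability proportional to $P_t(x)\widetilde\varphi(x_{\le t})$.
- Choose $x_i$ with probability $|P_i(x)-Q_i(x)|/(2\tau)$.
- Choose the remaining coordinates from the tables of $Q$.

The probability $\pi_i(x)$ is the product of the probabilities used, so it is known exactly. Since $\varphi(x_{<t})=\sum_{x_t}P_t(x)\varphi(x_{\le t})$, the probability used at a step $t<i$ is at least

$$\Big(1+\frac1{2n}\Big)^{-2}\frac{P_t(x)\,\varphi(x_{\le t})}{\varphi(x_{<t})}.$$

Multiplying these bounds and using $\varphi(x_{<i})=\tau$ gives $\pi_i\ge|T_i|/(3\|T_i\|_1)$. Lemma 15 applies with $\rho=2$. If the oracle is randomized, store its answers and make its failure probability small enough for a union bound over the queries. $\square$

### 4.2 Decomposing a Difference of Mixtures

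Now let $F=\sum_{j=1}^kc_jP^j$, where $P^1,\dots,P^k$ are nets and the $c_j$ are signed weights. We remove one variable at a time. At each removal we split off a correction term in which one more component has been cancelled. A similar count of components appears in the recursive coupling of Feng et al. (2026) for product mixtures.

A *state* $(U,B,t,\Phi)$ consists of sets $U,B\subseteq V$, an integer $0\le t<k$, and a function

$$\Phi(x_{U\cup B})=\sum_{j>t}a_j(x_B)\,P^j[U](x_U),$$

stored through the tables $a_j$. The initial state is $(V,\emptyset,0,F)$. A state is *terminal* if $U\subseteq B$.

At any other state we choose a node $u\in U\setminus B$, a set $D\subseteq U\setminus\{u\}$, and conditional distributions $K^j(x_u\mid x_D)$ such that

$$P^j[U]=K^j\cdot P^j[U\setminus\{u\}]\qquad\text{for all }j.\tag{1}$$

We then have $\Phi=K^{t+1}\Phi^0+\Phi^1$, where

$$\Phi^0:=\sum_{j>t}a_j\,P^j[U\setminus\{u\}],\qquad \Phi^1:=\sum_{j>t+1}a_j\,(K^j-K^{t+1})\,P^j[U\setminus\{u\}].\tag{2}$$

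In particular, $\Phi^1=0$ when $t=k-1$.

---

**Algorithm 1** EXPAND$(U,B,t,\Phi)$: returns a list of terms whose sum is $\Phi$.

1. If $U\subseteq B$, return the single term $\Phi$.
2. Choose $u$, $D$ and $K^1,\dots,K^k$ as described below, and form $\Phi^0,\Phi^1$ by (2).
3. *Unmarked branch:* call EXPAND$(U\setminus\{u\},B,t,\Phi^0)$ and multiply each returned term by $K^{t+1}$, keeping it in factored form.
4. *Marked branch:* if $t<k-1$, mark $u$ and call EXPAND$(U\setminus\{u\},\,B\cup D\cup\{u\},\,t+1,\,\Phi^1)$.
5. Return all terms from steps 3 and 4.

---

Along each path of the recursion, the choices are made in two phases.

**Phase 1: Remove sinks.** While $G[U]$ has a sink outside $B$, take it as $u$. Let $D=\Pi(u)$ and $K^j=P^j_u$.

**Phase 2: Follow an elimination order.** Let $A$ be the value of $U$ when Phase 1 ends. Compute a tree decomposition of $M(A)$, of width $w'$ say, and a corresponding elimination order. For $u\in A$, let $D_0(u)$ be the set of later vertices reachable from $u$ in $M(A)$ by a path whose internal vertices all precede $u$. The order satisfies $|D_0(u)|\le w'$ for every $u$.

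From now on, take $u$ to be the earliest node of $U\setminus B$, and set

$$D=D_0(u)\cup(B\cap U),\qquad K^j=P^j[D\cup\{u\}]\big/P^j[D].$$

Where the denominator vanishes, let $K^j$ be uniform.

### 4.3 Correctness Analysis

*Proof of Theorem 3.* Write $w=w_{k-1}(G)$. A path of the recursion has at most $n$ steps, of which at most $k-1$ are marked. Hence there are at most $(n+1)^{k-1}$ terms.

**The choices satisfy (1).** In Phase 1 the set $U$ remains ancestral, so (1) is the factorization of $P^j[U]$.

In Phase 2 the set $U\setminus B$ only shrinks. Therefore all nodes of $A\setminus U$ precede the current $u$, and $D\subseteq U\setminus\{u\}$. Take a path in $M(A)$ from $u$ to another node of $U$, and let $v$ be its first node in $U$ after $u$. Either $v\in B$, or $v$ is later than $u$ and so lies in $D_0(u)$. Thus $D$ separates $u$ from the rest of $U$. The resulting conditional independence gives (1).

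**Only small tables are needed.** Let $S$ be the set of nodes marked in Phase 1. When that phase ends, every sink of $G[A]$ lies in $B$, and every node of $B\cap A$ is a parent of a marked node. It follows that

$$A\subseteq\mathrm{An}(S),\qquad |S|\le k-1 .$$

So $M(A)$ has treewidth at most $w$, and we can take $w'\le2w+1$.

All in-degrees are at most $w$, because the family of $v$ is a clique of $M(\mathrm{An}(\{v\}))$. Each marked step therefore adds at most $2w+2$ nodes to $B$. Hence $|B|$ and $|D|$ are always $O(k(w+1))$.

The only marginals we compute are those defining $K^j$ in Phase 2, and $P^j[U]$ at terminal states. All are marginals on $O(k(w+1))$ nodes of $A$. The entire expansion takes $(n\ell^{w+1})^{O(k)}$ operations on rationals of polynomial length.

**The terms are small and can be sampled.** Since $u\notin B$, we have $\Phi^0=\sum_{x_u}\Phi$. Thus

$$\|\Phi^0\|_1\le\|\Phi\|_1,\qquad \|\Phi^1\|_1=\|\Phi-K^{t+1}\Phi^0\|_1\le2\|\Phi\|_1 .$$

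At a terminal state $\sigma$, the function $\Phi_\sigma$ is therefore an explicit table on $[\ell]^B$ of norm at most $2^{k-1}\|F\|_1$.

The term $T_\sigma$ is $\Phi_\sigma$ times the conditional distributions used at the unmarked steps of its path. The nodes removed at these steps are exactly those outside the final $B$. Each is conditioned only on nodes that are removed later or lie in the final $B$. In reverse order of removal, these factors thus define a conditional distribution of $x_{V\setminus B}$ given $x_B$. Consequently,

$$\|T_\sigma\|_1=\|\Phi_\sigma\|_1\le2^{k-1}\|F\|_1 .$$

To sample from $|T_\sigma|/\|T_\sigma\|_1$, draw $x_B$ in proportion to $|\Phi_\sigma|$, and then draw the other nodes in that order. Lemma 15 with $\rho=2^{k-1}$ completes the proof. $\square$

*Proof of Corollary 4.* Theorem 3 gives both algorithms. Conversely, an FPRAS yields circuits of size $N^{O(1)}$ for the instances in Theorem 2. So each $G\in\mathcal G$ with $w=w_{k-1}(G)\ge C$ satisfies

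$$\frac{w\log\ell}{\log^Cw}=O(\log N).$$

For part 1, choose $\ell=\max\{n,5\}$. If the in-degree is at most $d$, then $N\le\ell^{d+2}$, so $w$ is bounded. For part 2, the inequality gives $w=O(\log N\,(\log\log N)^C)$. $\square$

## 5 Separating Examples

For $r\ge0$ and $m\ge2$, the DAG $G_{r,m}$ has nodes $a_{j,t}$ and $s_{j,t}$, where $0\le j\le r$ and $1\le t\le m^2$. Its edges, whenever both ends exist, are

$$a_{j,t}\to a_{j,t+1},\qquad s_{j,t}\to a_{j,t},\qquad s_{j,t}\to a_{j+1,t},\qquad s_{r,t}\to a_{0,t+m}.$$

Call the path $(a_{j,t})_t$ *lane $j$*. The sources $s_{j,t}$ join the $r+1$ lanes into a ring, with a shift of $m$ at one joint. All in-degrees are at most three. Let $\mathcal G_r=\{G_{r,m}:m\ge2\}$.

*Proof of Theorem 5.* **Hardness.** For each $t$, the nodes with second index $t$ form a connected set. This set is adjacent to the sets for $t+1$ and $t+m$, when those exist. These sets give an explicit $m\times m$ grid minor. Moreover, the whole DAG is $\mathrm{An}(S)$, where $S$ consists of the last nodes of the $r+1$ lanes.

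Independent set is NP-hard on planar graphs (Garey et al., 1976). Every planar graph is a minor of a grid of polynomial size, and a model can be found in polynomial time (Robertson et al., 1994; see also Chandrasekaran et al., 2008). Lemma 13 with $\kappa=1$ shows that $\mathrm{Inf}_{r+1}$ is NP-hard to 2-approximate on $\mathcal G_r$ for $\ell=3$. Lemma 12 transfers this to $\mathrm{TV}_{r+2}$. This proves the hardness claims in both parts.

**The algorithm for $r\ge1$.** Any set of at most $r$ nodes misses some lane $j^*$, and so do its ancestors. Delete that lane. Give the remaining nodes $a_{j,t}$ and $s_{j,t}$ level $t$ if $j<j^*$, and level $t+m$ if $j\ge j^*$.

Every remaining edge out of a source stays within a level, and every lane edge joins consecutive levels. Each family therefore lies in two consecutive levels. A level has at most $2(r+1)$ nodes, so unions of consecutive levels form a path decomposition of width at most $4r+3$. Thus $w_r(G_{r,m})\le4r+3$, and Theorem 3 gives an FPRAS for $\mathrm{TV}_{r+1}$.

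**The algorithm for $r=0$.** Drop the first index. We have $n=2m^2$, and the grid minor gives $w_1\ge m=\sqrt{n/2}$.

Take any net on $G_{0,m}$ with $\ell=2$. Let $p_t$ be the probability that $a_t$ takes a fixed symbol, conditioned on all the sources. Because $a_{t-1}$ has only two values,

$$p_t=\alpha_t+\beta_tp_{t-1},$$

where $\beta_1=0$ and $\alpha_t,\beta_t$ depend only on the values of $s_t$ and, if present, $s_{t-m}$. Hence

$$p_t=\sum_{i\le t}\alpha_i\prod_{i<j\le t}\beta_j .$$

The sources are independent, and the pairs $\{s_{j-m},s_j\}$ form disjoint paths. The expectation of each summand can therefore be computed by multiplying $2\times2$ matrices along these paths. Marginals of sources are given in the input. So $\mathrm{Inf}_1(G_{0,m},2)$ can be solved exactly in polynomial time. Since Theorem 1(2) preserves the alphabet, it gives an FPRAS for $\mathrm{TV}_2(G_{0,m},2)$. $\square$

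## References

[AIS] *Approximate inference suffices for statistical distance estimation.* Manuscript.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024.

A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.

C. Chekuri, J. Chuzhoy. Degree-3 treewidth sparsifiers. *SODA*, 2015.

C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 2016.

J. Chuzhoy, R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artif. Intell.*, 1990.

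P. Dagum, M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artif. Intell.*, 1993.

W. Feng, H. Guo, M. Jerrum, J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS*, 2023.

W. Feng, Y. Fu, M. Yang, A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.

M. Hatzel, P. Komosa, M. Pilipczuk, M. Sorge. Constant congestion brambles. arXiv:2008.02133, 2020.

M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.

R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.

D. Koller, N. Friedman. *Probabilistic Graphical Models.* MIT Press, 2009.

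T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

J. Kwisthout, H. L. Bodlaender, L. C. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. *ECAI*, 2010.

D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B*, 1994.

R. D. Shachter. Evaluating influence diagrams. *Oper. Res.*, 1986.

L. G. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 1982.
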